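# Efficient Inference under Clustered Interference without a Parametric Propensity Score

Claude

*Autonomous unpublished manuscript*

**Summary.** Barkley et al. (2017) proposed causal estimands for policies that change treatment coverage while retaining the within-cluster dependence in treatment selection. Their estimators are consistent and asymptotically Normal if treatment follows a logistic regression with a Normal random intercept. In this paper root-$M$ asymptotic Normality, with $M$ the number of clusters, is obtained when each cluster selects treatment by a latent threshold rule whose distribution is completely unknown. This allows an unknown link, arbitrary random intercepts and slopes, and peer influence. No model, smoothness condition or estimation rate is required for the outcome regression. The proposed estimators attain the semiparametric efficiency bound, and their variance is estimated consistently. The main requirement is that shifting one covariate yields a square-integrable likelihood ratio, and it is shown that no lower moment suffices. The same construction is efficient in the original parametric model, where this requirement is not needed.

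## 1. Introduction

In a study of vaccination, an individual's risk of disease may depend on who else in the household or village is vaccinated. Interference that is confined to such groups is called partial or clustered interference (Sobel, 2006; Hudgens and Halloran, 2008). Many methods for observational studies in this setting concern policies under which individuals are treated independently (Tchetgen Tchetgen and VanderWeele, 2012; Park and Kang, 2022). Barkley et al. (2017) instead considered policies that shift the intercept of a logistic mixed model for treatment. Their main result is that inverse probability-weighted (IPW) estimators of the resulting estimands are consistent and asymptotically Normal when that model is correct. They remarked that non-parametric alternatives might sacrifice identifiability.

Related work has either retained a parametric model or changed the estimand. Papadogeorgou et al. (2019) use parametric shifts, and Nakashima et al. (2026) study variable selection in the mixed model. The closest non-parametric result is that of Lee et al. (2025), who define other policies, later used by Li and Matsushita (2026). Their estimators are efficient when the propensity score is bounded away from zero and the propensity score and outcome regression are estimated sufficiently fast.

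In this paper the estimands of Barkley et al. are retained and the parametric model is removed. One theorem gives efficient, asymptotically Normal estimators both in the original model and in a non-parametric model of treatment selection. The outcome regression may be any bounded measurable function, so no rate of estimation can be guaranteed for it. A second theorem shows that the overlap condition used in the non-parametric model is sharp.

Several ideas are borrowed. Representing a policy as a covariate shift goes back to Stock (1989), and the selection model is related to those of Ichimura and Thompson (1998) and Lewbel (2000). The weights are minimax affine weights in the sense of Donoho (1994). Hirshberg and Wager (2021) proved that weights of this kind can be efficient for linear functionals of a regression in a Donsker class, given only a square-integrable representer. Lemma 3 below adapts their idea to nonlinear functionals and non-convex models. The lower bound follows the approach of van der Vaart (1991).

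Section 2 describes the selection model and Section 3 the estimands. Assumptions are given in Section 4. The estimators and the main theorem appear in Section 5, the converse in Section 6, and limitations in Section 7. Proofs are in Appendices A–C.

## 2. Counterfactuals and Treatment Selection

The data are $M$ independent and identically distributed clusters $O_i=(X_i,A_i,Y_i)$. Here $X=(N,L)$ comprises the cluster size $N\le n_{\max}$ and the vector $L$ of all baseline covariates in the cluster, of dimension between $1$ and $p$. The treatment vector $A$ lies in $\mathcal A(N)=\{0,1\}^N$. Let $\mathcal A$ be the union of the $\mathcal A(n)$ over sizes with positive probability. For $a\in\mathcal A$, let $n(a)$ be its length and $\bar a$ the mean of its entries. The potential outcomes under $a$ are $Y(a)$, with cluster mean $\overline Y(a)$, and $\overline Y=\overline Y(A)$ is observed.

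Let $d\in\mathbb R$ be an incentive for treatment, with $d=0$ in the observed study. Fix an integer $K\ge n_{\max}$. A *selection rule* specifies, for each size $n$, a list of $K$ affine functions of $(L,d)$ and a map from $\{0,1\}^K$ to $\mathcal A(n)$. The treatment selected is the image under this map of the indicators that the $K$ functions are nonnegative.

Each cluster has a latent rule, independent of $X$, with distribution $H$. Let $\pi^H_d(a\mid x)$ be the resulting probability of selecting $a$ at $X=x$. The true distribution is $H_0$. The superscript is omitted when $H=H_0$ and the subscript when $d=0$, so $\pi$ is the cluster propensity score. A *model* $\mathcal H$ is a Borel set of distributions containing $H_0$, and $\mathcal H_*$ is the set of all distributions. Two models are of particular interest.

The logistic-Normal model $\mathcal H_{\rm LN}$ of Barkley et al. is
$$A_j=I(\beta_0+d+\beta_1L_j+b\ge\epsilon_j),\tag{1}$$
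where $b\sim N(0,\sigma^2)$ and the standard logistic variables $\epsilon_j$ are mutually independent.

For the non-parametric model, designate a covariate $Z$ that encourages treatment, such as the negative of its price. Let $L+de$ denote the covariates after $Z$ is raised by $d$ for every member of the cluster. The model $\mathcal H_e$ consists of *all* distributions on rules that depend on $(L,d)$ only through $L+de$. It contains
$$A_j=I(Z_j+d+B_j^\top W_j\ge\epsilon_j),\tag{2}$$
where $W_j$ denotes the other covariates and $(B_1,\epsilon_1,\dots,B_N,\epsilon_N)$ has any joint distribution given $N$. Model (1) is a special case, after rescaling $d$, whenever the coefficient of $Z$ is positive. If $K\ge n_{\max}2^{n_{\max}-1}$, each $\epsilon_j$ may also depend on the treatments of the other members, with the rule choosing among equilibria.

## 3. Estimands

Define
$$q^H_a(d)=E\{\pi^H_d(a\mid X)\},\qquad \Gamma(d)=\sum_{a\in\mathcal A}\bar a\,q_a(d),$$
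so that $\Gamma(d)$ is the expected proportion treated under incentive $d$. The policy with coverage $\alpha$ is the incentive $\delta$ solving $\Gamma(\delta)=\alpha$. Let
$$w_a=\Pr\{N=n(a)\},\quad \tau_a=E[\overline Y(a)I\{N=n(a)\}],\quad \theta_a=\tau_a/w_a,\quad \omega_a=q_a(\delta)/w_a .$$
Thus $\omega_a$ is the counterfactual probability of $a$ given the cluster size. The population mean outcome is
$$\mu(\alpha)=E\Big\{\sum_{a\in\mathcal A(N)}\overline Y(a)\,\omega_a\Big\}=\sum_{a\in\mathcal A}\theta_a\,q_a(\delta),\tag{3}$$
and the overall effect is $\mathrm{OE}(\alpha,\alpha')=\mu(\alpha)-\mu(\alpha')$.

### 3.1 Spillover effects

For $t=0,1$, let $\overline Y_t(a)$ be the mean of $Y_j(a)$ over members with $a_j=t$, or zero if there are none. Substituting $\overline Y_t$ for $\overline Y$ in (3) defines $\mu_t(\alpha)$. The spillover effects are $\mathrm{SE}_t(\alpha,\alpha')=\mu_t(\alpha)-\mu_t(\alpha')$.

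### 3.2 Relation to existing estimands

Under (1) these are exactly the estimands of Barkley et al., whose counterfactual intercept is $\beta_0+\delta$. They are unchanged by rescaling $d$. In general the policy leaves the distribution of the rules fixed, and so preserves all latent dependence among members. By contrast, type B policies and the incremental policies of Lee et al. (2025) treat members independently given covariates.

## 4. Identifiability

The following conditions are assumed.

**(C1)** The outcomes are bounded, and $Y(a)\perp A\mid X$ for all $a\in\mathcal A(N)$.

**(C2)** $E\sum_{a\in\mathcal A(N)}\pi(a\mid X)^{-\kappa}<\infty$ for every $\kappa>0$.

**(C3)** $\delta$ is interior to a known compact interval $J$ on which $\Gamma$ is continuous and strictly increasing. Each $q_a$ is differentiable at $\delta$, and $\Gamma'(\delta)>0$.

Condition (C2) allows propensity scores to approach zero. Under (C1) and (C2),
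$$\tau_a=E\{\overline Y\,I(A=a)/\pi(a\mid X)\}.$$
In the non-parametric model, $q_a$ is identified through an overlap condition on the covariates.

**(O)** For each $d\in J$, the distribution of $(N,L+de)$ has a density $\rho_d$ with respect to that of $X$. The function $d\mapsto E\rho_d(X)^2$ is finite and continuous on $J$.

In $\mathcal H_e$ we have $\pi_d(a\mid N,L)=\pi(a\mid N,L+de)$, so (O) gives
$$q_a(d)=E\{\rho_d(X)I(A=a)\}.\tag{4}$$
Hence $\delta$ and $\mu(\alpha)$ are identified. For example, if $L$ given $N$ is nonsingular Normal, then (O) holds and (4) is smooth in $d$ for every $H_0$.

To cover both models at once, a general condition is now stated. Write
$$\|f\|^2=E\sum_{a\in\mathcal A(N)}f(a,X)^2.$$
Call $s$ a *score* of $\mathcal H$ if $Es(A,X)^2<\infty$ and some path $H_t\in\mathcal H$ satisfies
$$E\{\pi^{H_t}(A\mid X)/\pi(A\mid X)-1-t\,s(A,X)\}^2=o(t^2)\quad\text{as }t\downarrow0 .$$
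Let $\mathcal T(\mathcal H)$ be the closed linear span of the scores in $L^2$ of the distribution of $(A,X)$. Its elements have mean zero given $X$.

**(C4)** (i) For each $H\in\mathcal H$, the map $d\mapsto\pi^H_d$ is $\|\cdot\|$-continuous on $J$. Moreover $\sup_{d\in J}\|\pi_d^H-\pi_d\|\to0$ as $\|\pi^H-\pi\|\to0$ within $\mathcal H$.

(ii) For each $a$ there is a $\|\cdot\|$-continuous family $\gamma_{a,d}\in\mathcal T(\mathcal H)$, $d\in J$, of finite norm, such that for some constant $C$ and all $H\in\mathcal H$ and $d\in J$,
$$\Big|q_a^H(d)-q_a(d)-E\sum_{a'}\gamma_{a,d}(a',X)\pi^H(a'\mid X)\Big|\le C\|\pi^H-\pi\|^2.\tag{5}$$

**Proposition 1.**

(a) *If $\mathcal H=\mathcal H_e$, then (C2) and (O) imply (C4), with*
$$\gamma_{a,d}(a',x)=\rho_d(x)\{I(a'=a)-\pi(a\mid x)\}.$$

(b) *Let $\mathcal H=\mathcal H_{\rm LN}$, where $(\beta_0,\beta_1,\sigma)$ is identifiable and ranges over a compact set with $\sigma>0$. Suppose the true value is interior and has nonsingular information, and $Ee^{\kappa|L|}<\infty$ for all $\kappa$. Then (C2)–(C4) hold for any $\alpha\in(0,1)$ and any compact interval $J$ with $\delta$ in its interior.*

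## 5. Inference

The quantities $\tau_a$ and $q_a(d)$ are estimated by a common procedure. Divide the clusters into three folds of size $m$, discarding at most two so that $M=3m$. Let $\mathbb P_1,\mathbb P_2,\mathbb P_3$ denote the fold averages. Set
$$\zeta=\{K(p+1)+1\}^{-1},\qquad \varepsilon=m^{-1/4-\zeta/8},\qquad \eta=m^{-\zeta/16}.$$

The first fold determines which selection distributions are plausible. For a model $\mathcal G$, let
$$\widehat{\mathcal G}=\{H\in\mathcal G:\widehat R(H)\le\inf_{\mathcal G}\widehat R+\varepsilon^2\},\qquad \widehat R(H)=\mathbb P_1\sum_a\{I(A=a)-\pi^H(a\mid X)\}^2 .$$

The second fold supplies the estimate $\mathbb P_2\varphi_H$ that would be reported if $H$ were known:

- for $\tau_a$, use the IPW summand $\varphi_H=\overline Y I(A=a)/\max\{\pi^H(a\mid X),\eta\}$ and $\mathcal G=\mathcal H_*$;
- for $q_a(d)$, use $\varphi_H=\pi^H_d(a\mid X)$ and $\mathcal G=\mathcal H$.

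The third fold estimates $\mathbb P_2\varphi_{H_0}$ by $v_0+\mathbb P_3v(A)$. Here $v_0$ is a constant, and cluster $i$ has a weight $v_i(a')$ for each $a'\in\mathcal A(N_i)$. The conditional bias under $H$ is
$$B_v(H)=v_0+\mathbb P_3\sum_{a'}v(a')\pi^H(a'\mid X)-\mathbb P_2\varphi_H .$$
The weights are chosen to minimize, to within $1/m$,
$$Q(v)=m\sup_{H\in\widehat{\mathcal G}}B_v(H)^2+\sup_{H\in\widehat{\mathcal G}}\mathbb P_3\sum_{a'}v(a')^2\pi^H(a'\mid X).\tag{6}$$
They are selected without using the treatments or outcomes of the third fold. Averaging over the three cyclic rotations of the folds gives $\widehat\tau_a$ and $\widehat q_a(d)$.

Compute $\widehat q_a(d)$ at the multiples of $M^{-1/2}$ in $J$ and interpolate linearly. Let $\widehat\delta$ be any solution of $\sum_a\bar a\,\widehat q_a(d)=\alpha$; one exists with probability tending to one. With $\widehat w_a$ the sample proportion and $\widehat\theta_a=\widehat\tau_a/\widehat w_a$, define
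$$\widehat\mu(\alpha)=\sum_a\widehat\theta_a\,\widehat q_a(\widehat\delta).$$

For variance estimation, give cluster $i$ the value $\varphi_{\widetilde H}(O_i)+v_i(A_i)$ for each target. The first term comes from the rotation in which $i$ is in the second fold, with $\widetilde H\in\widehat{\mathcal G}$ chosen using the first fold. The second term comes from the rotation in which $i$ is in the third fold. Call these values $\widehat\xi_{ia}$ for $\tau_a$, and $\widehat\chi_{ia}$ for $q_a$ at the grid point nearest $\widehat\delta$.

Let $\widehat q_a'$ be the slope of $\widehat q_a$ on a grid segment containing $\widehat\delta$. Set $\widehat\omega_a=\widehat q_a(\widehat\delta)/\widehat w_a$, $\widehat\lambda=\sum_a\widehat\theta_a\widehat q_a'/\sum_a\bar a\,\widehat q_a'$, and
$$\widehat\psi_i=\sum_a\Big[\widehat\omega_a\widehat\xi_{ia}+(\widehat\theta_a-\widehat\lambda\bar a)\widehat\chi_{ia}-\widehat\theta_a\widehat\omega_aI\{N_i=n(a)\}\Big].$$

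To state the result, let $\lambda=\sum_a\theta_aq_a'(\delta)/\Gamma'(\delta)$. Let $g_a(X)=E(\overline Y\mid A=a,X)$ if $N=n(a)$, and $g_a(X)=0$ otherwise.

**Theorem 1.** *Under (C1)–(C4),*
$$\sqrt M\{\widehat\mu(\alpha)-\mu(\alpha)\}=M^{-1/2}\sum_{i=1}^M\psi(O_i)+o_P(1)\ \xrightarrow{d}\ N(0,E\psi^2),$$
*where*
$$\begin{aligned}\psi(O)={}&\frac{\omega_A\{\overline Y-g_A(X)\}}{\pi(A\mid X)}+\sum_{a\in\mathcal A(N)}\omega_a\{g_a(X)-\theta_a\}\\&+\sum_{a\in\mathcal A}(\theta_a-\lambda\bar a)\{\pi_\delta(a\mid X)-q_a(\delta)+\gamma_{a,\delta}(A,X)\}.\end{aligned}\tag{7}$$
*The sample variance of the $\widehat\psi_i$ is consistent for $E\psi^2$. The function $\psi$ is the efficient influence function when $H$ ranges over $\mathcal H$ and the distributions of $X$ and of $Y$ given $(A,X)$ are unrestricted. The same conclusions hold for $\mu_0$ and $\mu_1$, and jointly for finitely many policies satisfying the conditions. They therefore hold for the overall and spillover effects.*

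Wald intervals are thus asymptotically valid whenever the limiting variance is positive. By Proposition 1(a), the theorem holds in the non-parametric model under (C1)–(C3) and (O). Neither $g_a$ nor $\rho_d$ has to be modeled. By Proposition 1(b), it also gives the conclusion of Barkley et al. in their own model, together with efficiency, for covariates that are, for example, bounded or Normal.

## 6. Necessity of Overlap

The next result shows that the second moment in (O) cannot be lowered. Effects that are affine in the proportion treated are excluded, since the coverage constraint alone may then determine $\mu(\alpha)$ from the $\theta_a$.

**Theorem 2.** *Let $\mathcal H=\mathcal H_e$ and assume (C1)–(C3). Let $n$ be a size for which $\theta_a$, $a\in\mathcal A(n)$, is not an affine function of $\bar a$. Let $F$ and $F_\delta$ be the distributions of $L$ and $L+\delta e$ given $N=n$. Suppose that either*

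(i) *for some $\kappa\in(1,2)$, $F_\delta$ has no density in $L^\kappa(F)$; or*

(ii) *$\pi(a\mid X)$ is bounded away from zero for $a\in\mathcal A(n)$ on $\{N=n\}$, and $F_\delta$ has no density in $L^2(F)$.*

*Then for every $R>0$ there are $H^+,H^-\in\mathcal H_e$ and $t_0>0$ with the following property. Replace $H_0$ by $(1-t)H_0+tH^\pm$, where $t=t_0M^{-1/2}$, leaving the distributions of $X$ and of $Y$ given $(A,X)$ unchanged. For all large $M$, every estimator $\widetilde\mu$ satisfies*
$$\max_\pm{\Pr}^\pm\{|\widetilde\mu-\mu^\pm(\alpha)|>RM^{-1/2}\}\ge1/4 .$$

So under (i) or (ii), no estimator is root-$M$ consistent locally uniformly at $H_0$, even if the covariate distribution and the outcome regression are known.

## 7. Discussion

Under (O), neither the logistic link nor the Normal random intercept is needed for root-$M$ inference about these estimands. The untestable assumption about the policy is that it acts on selection like a shift in $Z$. This is implied by the assumptions of Barkley et al. whenever the coefficient of $Z$ is positive. Condition (O) concerns only the distribution of observed covariates.

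There are several limitations. Condition (O) fails when $Z$ is bounded, and Theorem 2 shows that root-$M$ inference then requires a smaller model, such as (1). When the shift is large relative to the spread of $Z$, the efficiency bound can be finite but very large. Condition (C2) is stronger than finiteness of that bound requires, and cluster sizes remain bounded. Finally, the contribution is theoretical. The programs (6) are finite-dimensional but can be very large, and neither their practical computation nor finite-sample performance has been studied here.

## References

Barkley, B. G., Hudgens, M. G., Clemens, J. D., Ali, M., and Emch, M. E. (2017). Causal inference from observational studies with clustered interference. arXiv:1711.04834.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* **22**, 238–270.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* **49**, 3206–3227.

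Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *Journal of the American Statistical Association* **103**, 832–842.

Ichimura, H. and Thompson, T. S. (1998). Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. *Journal of Econometrics* **86**, 269–295.

Lee, C., Zeng, D., and Hudgens, M. G. (2025). Efficient nonparametric estimation of stochastic policy effects with clustered interference. *Journal of the American Statistical Association*; arXiv:2212.10959.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics* **97**, 145–177.

Li, J. and Matsushita, Y. (2026). Efficient difference-in-differences estimation under partial interference with incremental propensity score policies. arXiv:2607.19925.

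Nakashima, S., Okazaki, A., and Kawano, S. (2026). Outcome-adaptive lasso with a mixed-effects model under partial interference. arXiv:2608.16365.

Papadogeorgou, G., Mealli, F., and Zigler, C. M. (2019). Causal inference with interfering units for cluster and population level treatment allocation programs. *Biometrics* **75**, 778–787.

Park, C. and Kang, H. (2022). Efficient semiparametric estimation of network treatment effects under partial interference. *Biometrika* **109**, 1015–1031.

Sobel, M. E. (2006). What do randomized studies of housing mobility demonstrate? *Journal of the American Statistical Association* **101**, 1398–1407.

Stock, J. H. (1989). Nonparametric policy analysis. *Journal of the American Statistical Association* **84**, 567–575.

Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2012). On causal inference in the presence of interference. *Statistical Methods in Medical Research* **21**, 55–75.

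van der Vaart, A. W. (1991). On differentiable functionals. *Annals of Statistics* **19**, 178–204.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal inequality under uniform entropy. *Electronic Journal of Statistics* **5**, 192–203.

## Appendix A. Large-sample theory

Throughout, $C$ denotes a constant not depending on $m$, $d$ or $H$. Write $P$ for expectation, $\mathbb P_M$ for the full-sample average, and $\mathbb G=\sqrt m(\mathbb P_k-P)$ for the empirical process of a fold. Sums without an index run over $\mathcal A(N)$. Approximate minimizers are selected measurably.

### A.1. Preliminary bounds

Fix $a$ and $d$. The set on which a rule selects $a$ is one of finitely many Boolean combinations of $K$ half-spaces in dimension at most $p$. Half-spaces have $L^2$ covering numbers at most $Cx^{-2(p+1)}$ at radius $x$ under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.4). The selection sets therefore have covering numbers at most $Cx^{-V}$, where $V=2K(p+1)$.

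By Theorem 2.6.9 of that book, the closed convex hull of such a class has log covering numbers at most $Cx^{-2V/(V+2)}$. Hence $\mathcal F=\{\pi^H_d(a\mid\cdot):H\in\mathcal H_*\}$ satisfies
$$\sup_\nu\log \mathcal N\{x,\mathcal F,L^2(\nu)\}\le Cx^{-2(1-\zeta)},\qquad 0<x<1.\tag{A.1}$$
This property is preserved by finite sums, Lipschitz transformations, and multiplication by a fixed bounded function.

Any uniformly bounded class satisfying (A.1) obeys
$$E\sup_{f\in\mathcal F}|\mathbb G(hf)|^2\le C\,Ph^2\quad\text{for every }h\in L^2(P),\tag{A.2}$$
$$E\sup_{f\in\mathcal F:\,Pf^2\le r^2}|\mathbb Gf|\le Cr^\zeta\quad\text{for }r\ge\varepsilon.\tag{A.3}$$
The first is Theorem 2.14.1 of the same book. For the second, Theorem 2.1 of van der Vaart and Wellner (2011) gives the bound $C(r^\zeta+m^{-1/2}r^{2\zeta-2})$. The first term dominates because $m^{-1/2}\varepsilon^{\zeta-2}=m^{-\zeta^2/8}$.

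**Lemma 1.** *Let $\mathcal B(r)=\{H\in\mathcal G:\|\pi^H-\pi\|\le r\}$. The event $\mathcal E=\{\mathcal B(\varepsilon/2)\subset\widehat{\mathcal G}\subset\mathcal B(2\varepsilon)\}$ has probability tending to one.*

*Proof.* The summand of $\widehat R(H)-\widehat R(H_0)$ has mean $\|\pi^H-\pi\|^2$ and $L^2$ norm at most $C\|\pi^H-\pi\|$. Apply (A.3) on each $\mathcal B(2^j\varepsilon)$, $j\ge0$, to obtain
$$E\sup_{H\in\mathcal G}\frac{\big|\widehat R(H)-\widehat R(H_0)-\|\pi^H-\pi\|^2\big|}{\max(\|\pi^H-\pi\|^2,\varepsilon^2)}\le Cm^{-1/2}\sum_{j\ge0}(2^j\varepsilon)^{\zeta-2}\to0 .$$
When the supremum is at most $1/4$, we have $\inf_{\mathcal G}\widehat R\ge\widehat R(H_0)-\varepsilon^2/4$. Also $\widehat R\le\widehat R(H_0)+\varepsilon^2/2$ on $\mathcal B(\varepsilon/2)$, and $\widehat R\ge\widehat R(H_0)+3\varepsilon^2$ outside $\mathcal B(2\varepsilon)$. Both inclusions follow. ∎

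**Lemma 2.** *Under (C2), $\mathcal T(\mathcal H_*)$ contains every $\gamma$ with $E\gamma(A,X)^2<\infty$ and $E\{\gamma(A,X)\mid X\}=0$. So does $\mathcal T(\mathcal H_e)$ if $H_0\in\mathcal H_e$.*

*Proof.* For $\mathcal H_*$, take $e$ to be any nonzero vector. Both models are convex. The path $(1-t)H_0+tH$ has score $\pi^H/\pi-1$, which is square-integrable by (C2).

Fix $a\in\mathcal A(n)$, $c\in\mathbb R$, and $b$ with $b^\top e>0$. Let $H^\emptyset$ treat nobody. Let $H^{a,b,c}$ select $a$ when $N=n$ and $c+b^\top(L+de)$ is at least an independent standard logistic variable, and otherwise treat nobody. At $(a',X)$,
$$\pi_d^{H^{a,b,c}}-\pi_d^{H^\emptyset}=I(N=n)\,\phi(L+de)\{I(a'=a)-I(a'=0)\},\tag{A.4}$$
where $\phi(l)=\{1+\exp(-c-b^\top l)\}^{-1}$. Let $\mathcal S$ be the linear span of these functions $\phi$.

A finite signed measure that annihilates $\mathcal S$ is zero. To see this, scale $(b,c)$ to infinity. The measure then vanishes on $\{b^\top l>-c\}$ for all but countably many $c$, so its projection on $b$ is zero. Its Fourier transform thus vanishes on the dense set $\{b:b^\top e\ne0\}$, and hence everywhere.

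Suppose that $\gamma$ is as in the statement and is orthogonal to all scores. By (A.4),
$$E[I(N=n)\phi(L)\{\gamma(a,X)-\gamma(0,X)\}]=0\quad\text{for all }\phi\in\mathcal S.$$
The term in braces is integrable by (C2) and the Cauchy–Schwarz inequality, so it vanishes almost surely on $\{N=n\}$. Thus $\gamma$ does not depend on $a$. Its conditional mean is zero, so $\gamma=0$. ∎

### A.2. The weights

**Lemma 3.** *Let $\gamma_m\in\mathcal T(\mathcal G)$ and $\|\gamma_m-\gamma\|\to0$, where $\|\gamma\|<\infty$. Suppose that the functions $\varphi_H$, which may depend on $m$, satisfy*
$$\sup_{H\in\mathcal B(2\varepsilon)}\Big|\mathbb P_2(\varphi_H-\varphi_{H_0})-P\sum\gamma_m\pi^H\Big|=o_P(m^{-1/2}).\tag{A.5}$$
*Then the weights from (6) satisfy $\mathbb P_3\{v(A)-\gamma(A,X)\}^2=o_P(1)$ and*
$$v_0+\mathbb P_3v(A)=\mathbb P_2\varphi_{H_0}+\mathbb P_3\gamma(A,X)+o_P(m^{-1/2}).$$

*Proof.* Work on $\mathcal E$. Write $\langle f,h\rangle=\mathbb P_3\sum fh\pi$ and $\Sigma=E\gamma(A,X)^2$.

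*Step 1: an upper bound on $Q(v)$.* Consider the comparison weights $v^\circ_0=\mathbb P_2\varphi_{H_0}$ and $v^\circ_i(a)=\gamma_m(a,X_i)$. Since $\sum\gamma_m\pi=0$, (A.5) gives
$$\sqrt m\,B_{v^\circ}(H)=\mathbb G\sum\gamma_m(\pi^H-\pi)+o_P(1)$$
uniformly on $\mathcal B(2\varepsilon)$. Let $\gamma^R=\gamma I(|\gamma|\le R)$. By (A.2) and (A.3), the expected supremum of the empirical process term is at most $CR\varepsilon^\zeta+C\|\gamma_m-\gamma^R\|$. This vanishes as $m\to\infty$ and then $R\to\infty$.

Similarly,
$$\Big|\mathbb P_3\sum\gamma_m^2(\pi^H-\pi)\Big|\le R^2\,\mathbb P_3\sum|\pi^H-\pi|+\mathbb P_3\sum|\gamma_m^2-(\gamma^R)^2| .$$
The first term is $o_P(1)$ uniformly on $\mathcal B(2\varepsilon)$, by (A.3). The mean of the second vanishes in the same double limit. Hence $Q(v^\circ)=\Sigma+o_P(1)$. Because $H_0\in\widehat{\mathcal G}$,
$$m\sup_{\widehat{\mathcal G}}B_v^2+\langle v,v\rangle\le Q(v)\le\Sigma+o_P(1).\tag{A.6}$$

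*Step 2: convergence against scores.* Let $s$ be a score with path $H_t$, and take $t=m^{-3/8}$. Since $\zeta\le1/3$, we have $\|\pi^{H_t}-\pi\|=O(t)=o(\varepsilon)$, so $H_t\in\widehat{\mathcal G}$ for large $m$. Both $B_v$ and $B_{v^\circ}$ are $O_P(m^{-1/2})$ on $\widehat{\mathcal G}$. Subtracting the values of $B_v-B_{v^\circ}$ at $H_t$ and $H_0$ gives
$$\langle v-\gamma_m,\ \pi^{H_t}/\pi-1\rangle=O_P(m^{-1/2})=o_P(t).$$
By Markov's inequality, $(\pi^{H_t}/\pi-1)/t-s$ and $\gamma_m-\gamma$ tend to zero in probability in the norm of $\langle\cdot,\cdot\rangle$. By (A.6), $\langle v,v\rangle=O_P(1)$. The Cauchy–Schwarz inequality therefore yields $\langle v-\gamma,s\rangle=o_P(1)$.

This extends to linear combinations of scores. By the same inequality and the law of large numbers, it extends to their closure $\mathcal T(\mathcal G)$, which contains $\gamma$.

*Step 3: conclusion.* Taking $s=\gamma$ gives $\langle v,v\rangle=\langle v-\gamma,v-\gamma\rangle+\Sigma+o_P(1)$. Substitution in (A.6) shows that
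$$mB_v(H_0)^2+\langle v-\gamma,v-\gamma\rangle=o_P(1).$$
Condition on the first two folds and on the covariates of the third. Then
$$v_0+\mathbb P_3v(A)-\mathbb P_2\varphi_{H_0}-\mathbb P_3\gamma(A,X)$$
has mean $B_v(H_0)$ and variance at most $\langle v-\gamma,v-\gamma\rangle/m$. Also $\mathbb P_3\{v(A)-\gamma(A,X)\}^2$ has mean $\langle v-\gamma,v-\gamma\rangle$. Both conclusions follow. ∎

### A.3. Estimating the mean potential outcomes

For $\tau_a$, take
$$\gamma_m(a',X)=\gamma(a',X)=g_a(X)\{1-I(a'=a)/\pi(a\mid X)\}$$
when $N=n(a)$, and zero otherwise. This function has finite norm by (C2) and lies in $\mathcal T(\mathcal H_*)$ by Lemma 2. With $y=\pi^H(a\mid X)$ and $z=\pi(a\mid X)$,
$$P\varphi_H-\tau_a-P\sum\gamma\pi^H=E\{g_a(X)D\},\qquad D=\frac{z}{\max(y,\eta)}-2+\frac yz .$$
There are three cases on $\{N=n(a)\}$.

- If $z\ge2\eta$ and $y\ge\eta$, then $0\le D=(y-z)^2/(yz)\le(y-z)^2/\eta^2$.
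- If $z\ge2\eta$ and $y<\eta$, then $0\le D\le z/\eta\le2(y-z)^2/\eta^2$, because $(y-z)^2\ge z^2/4\ge z\eta/2$.
- If $z<2\eta$, then $|D|\le2/z\le2(2\eta)^{9/\zeta}z^{-1-9/\zeta}$.

By (C1) and (C2), uniformly on $\mathcal B(2\varepsilon)$,
$$|E(g_aD)|\le C(\varepsilon^2\eta^{-2}+\eta^{9/\zeta})=C(m^{-1/2-\zeta/8}+m^{-9/16})=o(m^{-1/2}).$$

The functions $\eta^2(\varphi_H-\varphi_{H_0})$ are bounded and satisfy (A.1) with constants free of $m$. Their $L^2$ norms are at most $C\varepsilon$ on $\mathcal B(2\varepsilon)$. By (A.3),
$$\sup_{\mathcal B(2\varepsilon)}|\mathbb G(\varphi_H-\varphi_{H_0})|=O_P(\eta^{-2}\varepsilon^\zeta)=o_P(1).$$
Together these bounds prove (A.5).

Finally, $\varphi_{H_0}$ converges in $L^2$ to $\overline YI(A=a)/\pi(a\mid X)$, and its mean is $\tau_a+o(m^{-1/2})$. Applying Lemma 3 and averaging over rotations gives
$$\widehat\tau_a=\mathbb P_M\xi_a+o_P(M^{-1/2}),\qquad \xi_a=\frac{I(A=a)\{\overline Y-g_a(X)\}}{\pi(a\mid X)}+g_a(X).\tag{A.7}$$

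### A.4. Estimating the counterfactual probabilities

Let $d_M\to\delta$ be deterministic. Take $\gamma_m=\gamma_{a,d_M}$ and $\gamma=\gamma_{a,\delta}$. By (C4)(i), the $L^2$ norms of $\varphi_H-\varphi_{H_0}$ vanish uniformly on $\mathcal B(2\varepsilon)$. Thus (A.5) follows from (A.3), (5), and $\varepsilon^2=o(m^{-1/2})$. Lemma 3 and the continuity of $d\mapsto\pi_d$ give
$$\widehat q_a(d_M)=q_a(d_M)+(\mathbb P_M-P)\chi_a+o_P(M^{-1/2}),\tag{A.8}$$
where $\chi_a=\pi_\delta(a\mid X)+\gamma_{a,\delta}(A,X)$.

A bound at all grid points is also needed. For any $d\in J$, use the comparison weights built from $\gamma_{a,d}$. By (A.2), (5), and $\sup_J\|\gamma_{a,d}\|<\infty$, they satisfy $E\{I_{\mathcal E}Q(v^\circ)\}\le C$. On $\mathcal E$, the conditional mean squared error of $v_0+\mathbb P_3v(A)$ about $\mathbb P_2\varphi_{H_0}$ is at most $Q(v)/m$. Also $\mathbb P_2\varphi_{H_0}$ has mean $q_a(d)$ and variance at most $1/m$. Letting $\mathcal E'$ be the event that $\mathcal E$ holds in all three rotations, we obtain at every grid point
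$$E\big[I_{\mathcal E'}\{\widehat q_a(d)-q_a(d)\}^2\big]\le C/M.\tag{A.9}$$

### A.5. Proof of Theorem 1

*Asymptotic linearity.* The argument uses Le Cam's discretization device (van der Vaart, 1998, Section 5.7). Let $\widehat\Gamma=\sum_a\bar a\,\widehat q_a$. By (C3), $|\Gamma(d)-\alpha|\ge|d-\delta|/C$ on $J$. By (A.9), the probability that $\mathcal E'$ holds and $\widehat\Gamma(d)-\alpha$ fails to have the strict sign of $d-\delta$ is at most $C/\{M(d-\delta)^2\}$.

For $R\ge2$, the sum of these bounds over grid points with $|d-\delta|>RM^{-1/2}$ is at most $C/R$. Hence $\widehat\delta$ exists with probability tending to one, and $\widehat\delta-\delta=O_P(M^{-1/2})$.

For fixed $R$, only a bounded number of grid points lie within $RM^{-1/2}$ of $\delta$, so (A.8) holds at all of them simultaneously. Differentiability at $\delta$ gives, at these points,
$$\widehat q_a(d)=q_a(\delta)+q_a'(\delta)(d-\delta)+(\mathbb P_M-P)\chi_a+o_P(M^{-1/2}).$$
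The leading terms are affine in $d$, so the expansion is preserved by interpolation and holds at $\widehat\delta$. Differencing adjacent grid points shows that $\widehat q_a'\to q_a'(\delta)$ in probability. Solving $\widehat\Gamma(\widehat\delta)=\alpha$ gives
$$\widehat\delta-\delta=-\Gamma'(\delta)^{-1}\sum_a\bar a\,(\mathbb P_M-P)\chi_a+o_P(M^{-1/2}).$$
Apply the delta method to $\sum_a\tau_aq_a/w_a$ and use (A.7):
$$\widehat\mu(\alpha)-\mu(\alpha)=(\mathbb P_M-P)\sum_a\big[\omega_a\xi_a+(\theta_a-\lambda\bar a)\chi_a-\theta_a\omega_aI\{N=n(a)\}\big]+o_P(M^{-1/2}).$$
The sum, once centered, is (7). It is square-integrable, so the central limit theorem applies.

*Variance estimation.* On $\mathcal E$, conditional on the first fold, $P(\varphi_{\widetilde H}-\varphi_{H_0})^2\to0$. For $\tau_a$ it is at most $C\varepsilon^2\eta^{-4}$, and for $q_a(d)$ this follows from (C4)(i). Combined with Lemma 3 and the $L^2$ limits of $\varphi_{H_0}$ found above, this shows that
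$$M^{-1}\sum_i\{\widehat\xi_{ia}-\xi_a(O_i)\}^2=o_P(1),\qquad M^{-1}\sum_i\{\widehat\chi_{ia}-\chi_a(O_i)\}^2=o_P(1).$$
The second statement again uses the reduction to boundedly many grid points. The coefficients in $\widehat\psi_i$ are consistent, so the sample variance of the $\widehat\psi_i$ converges in probability to $E\psi^2$.

*Efficiency.* Multiply the density of $X$ by $1+th_1(X)$, and that of $Y$ given $(A,X)$ by $1+th_2(O)$. Here $h_1$ and $h_2$ are bounded, $Eh_1=0$, and $E(h_2\mid A,X)=0$. Let $H_t$ have score $s$, so that the full score is $S=h_1+s+h_2$.

By (C4), $q_a(d)$ changes by
$$tE\{h_1\pi_d(a\mid X)+s\gamma_{a,d}\}+o(t)$$
uniformly on $J$. The coefficient of $t$ is continuous in $d$ and equals $E(\chi_aS)$ at $\delta$. Direct differentiation shows that $\tau_a$ and $w_a$ have derivatives $E(\xi_aS)$ and $E[I\{N=n(a)\}S]$. Solving the coverage equation as above shows that $\mu(\alpha)$ has derivative $E(\psi S)$.

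The function (7) is the sum of a centered function of $X$, an element of $\mathcal T(\mathcal H)$, and a function with mean zero given $(A,X)$. It therefore lies in the closed span of the scores $S$, and so is the efficient influence function. An asymptotically linear estimator with this influence function is regular and has the smallest asymptotic variance among regular estimators (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23).

The proof applies unchanged to $\overline Y_t$. The joint statements follow by stacking the expansions. ∎

## Appendix B. Verifying the conditions in the two models

*Proof of Proposition 1(a).* For $|f|\le1$, condition (O) and the Cauchy–Schwarz inequality give
$$\sup_{d\in J}Ef(N,L+de)^2=\sup_{d\in J}E(\rho_df^2)\le C(Ef^2)^{1/2}.$$
Taking $f=\pi^H(a\mid\cdot)-\pi(a\mid\cdot)$ proves the second part of (C4)(i). The first part follows by approximating $\pi^H(a\mid\cdot)$ in $L^2$ by continuous functions with values in $[0,1]$, and applying the same inequality to the approximation error.

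The stated $\gamma_{a,d}$ belongs to $\mathcal T(\mathcal H_e)$ by Lemma 2. Moreover
$$E\sum\gamma_{a,d}\pi^H=E[\rho_d\{\pi^H(a\mid X)-\pi(a\mid X)\}]=q_a^H(d)-q_a(d),$$
so the left side of (5) is zero.

For bounded continuous $f$, $E(\rho_df)=Ef(N,L+de)$ is continuous in $d$. The $\rho_d$ are bounded in $L^2$, so $d\mapsto\rho_d$ is weakly continuous. Its norm is continuous by (O), so it is strongly continuous. The same then holds for $\gamma_{a,d}$. ∎

*Proof of Proposition 1(b).* Restricting the random intercept to $[-1,1]$ gives $\pi(a\mid X)\ge C^{-1}e^{-C|L|}$ for $a\in\mathcal A(N)$, which proves (C2).

Let $\nu=(\beta_0,\beta_1,\sigma)$, with true value $\nu_0$. Write $b$ as $\sigma$ times a standard Normal variable. The first and second derivatives of $\pi^\nu_d$ in $(\nu,d)$ are then bounded by $C(1+|L|^2)$. Also $\Gamma'>0$, and $\Gamma$ increases from $0$ to $1$. This proves (C3).

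Let $s=\nabla_\nu\pi/\pi$ and $\mathcal I=E(ss^\top)$. Since $\mathcal I$ is nonsingular, the components of $\nabla_\nu\pi$ are linearly independent. A Taylor expansion gives
$$|\nu-\nu_0|\le C\|\pi^\nu-\pi\|$$
near $\nu_0$. Compactness and identifiability extend this to the whole parameter set. Together with the derivative bounds, this proves (C4)(i).

Set $\gamma_{a,d}=\{\nabla_\nu q_a(d)\}^\top\mathcal I^{-1}s$. By (C2) and the derivative bounds, this is a score, has finite norm, and is continuous in $d$. Both $q_a^\nu(d)-q_a(d)$ and $E\sum\gamma_{a,d}\pi^\nu$ equal
$$\{\nabla_\nu q_a(d)\}^\top(\nu-\nu_0)+O(|\nu-\nu_0|^2)$$
uniformly on $J$. This proves (5). ∎

## Appendix C. Proof of Theorem 2

Write $c_a=\theta_a-\lambda\bar a$. By hypothesis there is $a\in\mathcal A(n)$ with $c_a\ne c_0$, where $0$ is the zero vector of length $n$. For $\phi$ in the space $\mathcal S$ from the proof of Lemma 2, define
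$$\Lambda(\phi)=E\{I(N=n)\phi(L+\delta e)\},$$
$$T(\phi)^2=E\Big[I(N=n)\phi(L)^2\Big\{\frac1{\pi(a\mid X)}+\frac1{\pi(0\mid X)}\Big\}\Big].$$

First, $|\Lambda|$ is not bounded by a multiple of $T$ on $\mathcal S$. Let $\kappa'$ be the exponent conjugate to $\kappa$, taking $\kappa=\kappa'=2$ in case (ii). Then $T(\phi)\le C\|\phi\|_{L^{\kappa'}(F)}$. This is immediate in case (ii), and follows from Hölder's inequality and (C2) in case (i).

If $|\Lambda|\le CT$, the Hahn–Banach theorem would give $\rho\in L^\kappa(F)$ with $\int\phi\,dF_\delta=\int\phi\rho\,dF$ for all $\phi\in\mathcal S$. Since $\mathcal S$ determines finite signed measures, $\rho$ would be a density of $F_\delta$. This contradicts the hypothesis.

Consequently there are $\phi\in\mathcal S$ and $t_0>0$ such that
$$t_0T(\phi)\le1/2,\qquad t_0|c_a-c_0|\,|\Lambda(\phi)|>2R .$$
Rescale $\phi$ and $t_0$ reciprocally so that the absolute values of the coefficients of $\phi$ sum to at most one. Let $H^+$ mix the distributions $H^{a,b,c}$ with the positive coefficients as weights, and put the remaining mass on $H^\emptyset$. Construct $H^-$ likewise from the absolute values of the negative coefficients. Then $\pi_d^{H^+}-\pi_d^{H^-}$ is the right side of (A.4) for this $\phi$.

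Under $H^\pm$, each counterfactual probability is continuous in $d$, and the coverage $\Gamma^{H^\pm}$ is nondecreasing. For small $t$, the coverage equation under $(1-t)H_0+tH^\pm$ therefore has a unique root in $J$, equal to
$$\delta-t\{\Gamma^{H^\pm}(\delta)-\alpha\}/\Gamma'(\delta)+o(t).$$
The $\theta_{a'}$ do not change. Substitution in (3) gives
$$\mu^\pm(\alpha)=\mu(\alpha)+t\sum_{a'\in\mathcal A}c_{a'}\{q_{a'}^{H^\pm}(\delta)-q_{a'}(\delta)\}+o(t).$$
Thus $\mu^+(\alpha)-\mu^-(\alpha)=t(c_a-c_0)\Lambda(\phi)+o(t)$. At $t=t_0M^{-1/2}$, its absolute value exceeds $2RM^{-1/2}$ for large $M$.

Both perturbed propensity scores are at least $(1-t)\pi$. The $\chi^2$ divergence between the two distributions of one cluster is therefore at most
$$\frac{t^2T(\phi)^2}{1-t}\le\frac1{4M(1-t)}.$$
For $M$ clusters it is at most $\exp[1/\{4(1-t)\}]-1$, which is less than one for large $M$. The total variation distance is then at most $1/2$.

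No value of $\widetilde\mu$ is within $RM^{-1/2}$ of both $\mu^+(\alpha)$ and $\mu^-(\alpha)$. The two error probabilities hence sum to at least $1/2$, and one of them is at least $1/4$. ∎
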